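# A Tight Time-Space Tradeoff for Sorted Enumeration in Multi-Criteria Matroid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okamoto & Uno showed that the bases of a matroid which minimize some convex combination of $k$ cost functions can be enumerated in polynomial-time delay and polynomial space. We prove that the two guarantees cannot both be kept if the bases must appear in the order of the first cost function. When the matroid is given by an independence oracle and $k$ is part of the input, sorted enumeration of $N$ such bases in time $T$ and space $S$ requires $TS\ge N^{2-\varepsilon}$ in the worst case, for every $\varepsilon>0$. Here $N$ is exponential in the number of elements. The bound needs no complexity hypothesis, allows randomization, and extends to submodular systems. It is attained up to a factor of $N^{\varepsilon}$ times a polynomial in the input size. For spanning trees of explicitly given graphs we obtain a reduction instead: their sorted enumeration is at least as hard as sorting the values of an arbitrary Boolean circuit.

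## 1 Introduction

A multi-criteria optimization problem can have exponentially many solutions of interest, and a decision maker may read only the beginning of the list. An enumeration algorithm should therefore have small delay, use little memory, and follow a meaningful order. For a matroid with two criteria, the extreme cost vectors can be listed with all three properties, since a sweep of the weight visits them in the order of the first criterion. For integer linear programs with a fixed number of variables and criteria, De Loera, Hemmecke & Köppe [8] list the Pareto optima in a prescribed order, in polynomial-time delay and polynomial space.

Okamoto & Uno [15] obtained the first two properties for any number of criteria. Using the reverse search of Avis & Fukuda [1], they enumerate all optima of weighted sums for spanning trees, matroids and submodular systems. They emphasize the polynomial space as the essential gain over algorithms which store their outputs. However, their output order is that of a depth-first traversal. We ask whether it can be replaced by the order of one criterion.

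For matroids given by an oracle the answer is no, and we determine the price of the order. Let $N$ be the number of solutions. On our instances, polynomial-time delay forces $N^{1-\varepsilon}$ bits of memory, and polynomial space forces a delay of $N^{1-\varepsilon}$. Up to a factor $N^\varepsilon$, the best possible method is to repeat the entire reverse search, each time collecting as many of the next solutions as the memory holds.

The lower bounds for multi-criteria enumeration known to us concern time and assume hypotheses such as P $\ne$ NP; see [15] and Bökler, Ehrgott, Morris & Mutzel [4]. Our problem has polynomial-time delay when memory is free, so a different kind of argument is needed. Exponentially large queues are familiar in ordered enumeration from Lawler [13] and Johnson, Yannakakis & Papadimitriou [11]. Capelli & Strozecki [7] avoid such a queue when regularizing the delay, at the cost of changing the order. They also prove black-box lower bounds, which concern transformations of a given enumerator. We know of no earlier space lower bound for a multi-criteria enumeration problem.

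Two of our tools are known. The first is the time-space tradeoff for sorting, due to Borodin & Cook [5] and Beame [2]. The second is the class of split matroids of Joswig & Schröter [12], in the form given by Bérczi et al. [3]. Hiding information in a nearly uniform matroid is also an established way to bound the number of oracle queries [9, 10]. Our contribution is an instance whose weighted-sum optima carry exponentially many independent keys, while *all* weights together produce hardly more optima than there are keys.

Section 2 defines the problem and the model, and Section 3 gives the upper bounds. Section 4 proves the lower bound. Section 5 treats submodular systems and spanning trees. As a by-product, it shows that sublinear delay for spanning trees, even without any order, would speed up circuit satisfiability exponentially. Section 6 lists open questions.

## 2 Preliminaries

Let $M$ be a matroid on a set $E$ of $m$ elements, and let $c_1,\dots,c_k\colon E\to\mathbb Z_+$ be cost functions. A *weight* is a non-negative vector $\lambda\in\mathbb R^k$ whose entries sum to one. We write $c_\lambda=\sum_i\lambda_ic_i$. Following [15], a base is *feasible* if it minimizes $c_\lambda$ for some weight $\lambda$. The number of feasible bases is denoted by $N$.

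> **Problem: Sorted-MC-Base**
>
> **Input:** a matroid given by an independence oracle, and cost functions $c_1,\dots,c_k$.
>
> **Enumerate:** the feasible bases, in non-decreasing order of $c_1$.

A base is *exposed* if it is the unique minimizer of $c_\lambda$ for some weight with positive entries. An exposed base is Pareto optimal and is the only base attaining its cost vector, which is extreme. We use the standard exchange criterion: a base has minimum cost if and only if no exchange of one element gives a cheaper base, and it is the unique minimizer if and only if every such exchange increases the cost.

We write $\mathrm{poly}$ for a polynomial in the input size. The *delay* is the longest time spent without producing an output. Space means working space, and outputs cannot be read back.

The lower bound holds in the following general model. An *algorithm with $T$ steps and $S\ge1$ bits* has at most $2^S$ states and free access to the costs and to a random string. In each step it outputs any finite sequence of sets and then asks one oracle query. These actions are arbitrary functions of the state, the step number, the costs and the random string. The next state may also depend on the answer. An ordinary algorithm with fewer than $T$ queries and $S$ bits of space is of this form, if we count its control state, head positions and a buffer for one set as part of the space.

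## 3 Two Straightforward Approaches

Both approaches use the following variant of the rooted tree of Okamoto & Uno.

**Lemma 1.** *There is a rooted tree on the feasible bases in which $c_1$ never decreases from a parent to a child. The root, and the parent and children of a given base, can be found in polynomial time.*

*Proof.* For a feasible base $B$, let $\lambda_B$ be the lexicographically largest weight for which $B$ is optimal. By the exchange criterion, linear programming decides feasibility and finds $\lambda_B$ in polynomial time, as in [15, Lemma 2].

For a weight $\lambda$, order the elements by $c_\lambda$, breaking ties by $c_1$ and then by a fixed numbering. Let $A(\lambda)$ be the greedy base for this order. The root is $A(\mathbf e_1)$, where $\mathbf e_1=(1,0,\dots,0)$. The base $A(\lambda)$ is also optimal for $(1-\eta)\lambda+\eta\mathbf e_1$ when $\eta>0$ is small. Hence $B=A(\lambda_B)$ implies $\lambda_B=\mathbf e_1$, and this happens only at the root.

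For any other feasible $B$, put $\lambda=\lambda_B$ and let $e$ be the first element of $B\setminus A(\lambda)$. Let $g$ be the first element outside the span of $B-e$. The elements before $g$ do not span $g$, so $g\in A(\lambda)$. Thus $g\neq e$, and $g$ precedes $e$. Since $B$ is optimal, $c_\lambda(g)=c_\lambda(e)$, and therefore $c_1(g)\le c_1(e)$.

Define the parent as $B'=B-e+g$. It is optimal for $\lambda$. Either $\lambda_{B'}$ is lexicographically larger than $\lambda$, or the two are equal and $B'$ is closer to $A(\lambda)$ than $B$ is. So the parent relation has no cycle. The children of a base are found by testing its at most $m^2$ exchanges. □

### 3.1 Priority Queue Method

Put the root into a heap ordered by $c_1$. Repeatedly extract and output a minimum, and insert its children. By Lemma 1 the output is sorted. The delay is polynomial because $N\le2^m$, but the heap may hold almost $N$ bases.

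### 3.2 Repeated Reverse Search Method

Fix $P\ge1$, and order the bases by $c_1$, breaking ties lexicographically. A reverse search traverses the tree of Lemma 1 in time $N\cdot\mathrm{poly}$ and polynomial space. During the traversal, keep in a heap the $P$ smallest bases which come after the last output. Output them in order, and start again. This is the multi-pass sorting of Munro & Paterson [14]. We obtain the following.

**Proposition 2.** *Sorted-MC-Base can be solved in polynomial-time delay and space $N\cdot\mathrm{poly}$. For every $P\ge1$, it can also be solved in total time $(N+N^2/P)\cdot\mathrm{poly}$ and space $P\cdot\mathrm{poly}$.*

## 4 The Lower Bound

We store a table of keys in a matroid. The weight selects an address in a $j$-dimensional grid, and the optimal base spells out the $w$-bit key at that address. To satisfy the exchange axiom, we keep the addresses at distance about $w$ from each other. A grid with long sides makes this affordable, since its balls of that radius are small compared with the whole grid.

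Let $j,q$ be positive integers, and put
$$Q=2^q,\qquad w=jq,\qquad R=2^w=Q^j.$$

**Lemma 3.** *There is a set $Z\subseteq\{1,\dots,Q\}^j$ on which $\sum_iz_i$ and $\sum_iz_i^2$ are constant, whose distinct points have $\ell_1$-distance greater than $6w$, and whose size $n$ satisfies*
$$n\ge\frac{1}{j^2Q^3}\Bigl(\frac{Q}{40q}\Bigr)^j.$$

*Proof.* The two sums take at most $jQ\cdot jQ^2$ pairs of values. Among the points with a most frequent pair, choose points greedily, each time discarding those within distance $6w$. One choice removes at most
$$2^j\binom{6w+j}{j}\le\bigl(2\mathrm e(6q+1)\bigr)^j\le(40q)^j$$
points. □

We call the points of $Z$ *addresses*, and write $h$ for the common value of $\sum_iz_i$.

The ground set consists of $j+1$ ordered sets, called *chains*:
$$X_i=(x_{i,1},\dots,x_{i,Q})\quad(1\le i\le j),\qquad Y=(y_{0,0},y_{0,1},y_{1,0},y_{1,1},\dots,y_{w-1,0},y_{w-1,1}).$$
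Thus $m=j(Q+2q)$. For an address $z$, and for an integer $u=\sum_{l<w}u_l2^l$ written in binary, put
$$X(z)=\{x_{i,a}: a\le z_i\},\qquad Y(u)=\{y_{l,u_l}:0\le l<w\}.$$
Then $|X(z)|=h$ and $|Y(u)|=w$. Distinct addresses satisfy
$$|X(z)\cap X(z')|=h-\tfrac12\|z-z'\|_1<h-3w.$$
Say that a set $I$ is *near* $z$ if $|I\cap X(z)|\ge h-w$. A set near two addresses has more than $2(h-w)-(h-3w)=h+w$ elements. Hence:

(∗) *A set of at most $h+w$ elements is near at most one address.*

Now take an arbitrary table $f\colon Z\to\{0,\dots,R-1\}$, and put
$$H_z=X(z)\cup\bigl(Y\setminus Y(f(z))\bigr),\qquad B_z=X(z)\cup Y(f(z)).$$
Declare a set $I$ independent in $M_f$ if
$$|I|\le h+w\qquad\text{and}\qquad |I\cap H_z|\le h\ \text{ for all }z\in Z.$$
An independent set $I$ is *tight* at $z$ if $|I\cap H_z|=h$.

**Lemma 4.** *$M_f$ is a matroid of rank $h+w$. For $z\in Z$, the set $X(z)\cup Y(u)$ is a base if and only if $u=f(z)$. An independence query can be answered by reading at most one entry of $f$, whose address depends only on the query.*

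*Proof.* Since $|H_z\cap Y|=w$, the inequality $|I\cap H_z|\ge h$ implies that $I$ is near $z$. Nearness does not depend on $f$. So (∗) gives the last claim, and also shows that an independent set is tight at no more than one address.

Independence is preserved under taking subsets. Let $I,J$ be independent with $|I|<|J|$. If $I$ is tight nowhere, any element of $J\setminus I$ can be added to $I$. If $I$ is tight at $z$, then
$$|J\setminus H_z|\ge|J|-h>|I|-h=|I\setminus H_z|.$$
So $J\setminus I$ has an element outside $H_z$, and this element can be added. Thus $M_f$ is a matroid.

The set $X(z)\cup Y(u)$ has $h+w$ elements and is near $z$ only. It satisfies the constraint at $z$ exactly when $Y(u)\cap H_z=\emptyset$, that is, when $u=f(z)$. □

Next we define $k=j+1$ cost functions, which do not depend on $f$. Let
$$c_1(x_{i,a})=2Ra,\qquad c_1(y_{l,\beta})=2^{l+1}+\beta2^l.$$
For $1\le i\le j$, obtain $c_{1+i}$ from $c_1$ by subtracting $4RjQ$ on the chain $X_i$. Adding $4RjQ$ to all costs makes them non-negative and changes no comparison between bases, so we ignore the signs.

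**Lemma 5.** *Every $B_z$ is exposed, and $c_1(B_z)-f(z)$ is the same for all $z\in Z$.*

*Proof.* We have $c_1(B_z)=R\sum_i(z_i^2+z_i)+2R-2+f(z)$. The second claim follows from Lemma 3.

For the first, take $\lambda_{1+i}=z_i/(2jQ)$ for $1\le i\le j$. These entries are positive and leave $\lambda_1\ge1/2$. Then $c_\lambda(x_{i,a})=2R(a-z_i)$. So the elements of $X(z)$ cost at most $0$, the elements of $Y$ cost strictly between $0$ and $2R$, and all others cost at least $2R$.

An exchange at $B_z$ which does not increase the cost must therefore add an element of $Y\setminus Y(f(z))$ and remove an element of $Y(f(z))$. The resulting set has $h+1$ elements in $H_z$, so it is not a base. □

The next lemma controls all other weights, including those which produce ties.

**Lemma 6.** *For every $f$, the matroid $M_f$ has at most $(40q^2Q)^j$ feasible bases.*

*Proof.* Every $c_i$, and hence every $c_\lambda$, is strictly increasing along each chain. Let $B$ be feasible.

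Suppose that $B$ is tight nowhere. Then every exchange gives a base, so $B$ meets each chain in an initial segment. The lengths in $X_1,\dots,X_j$ determine the length in $Y$. There are at most $(Q+1)^j$ such bases.

Otherwise $B$ is tight at exactly one address $z$. An exchange gives a base whenever its two elements are both inside $H_z$ or both outside. Hence, for each chain $C$, the base $B$ meets both $C\cap H_z$ and $C\setminus H_z$ in initial segments. Moreover $|H_z\setminus B|=|B\setminus H_z|=w$. So $B$ is determined by $z$ and by how these two numbers are distributed over the $j+1$ chains. This leaves at most
$$n\binom{w+j}{j}^2\le Q^j\bigl(\mathrm e(q+1)\bigr)^{2j}\le(36q^2Q)^j$$
possibilities. Adding the two bounds proves the lemma. □

It remains to bound the cost of sorting a table. The following is a form of the Borodin–Cook and Beame bound [2, 5]. We prove it by their method, because we need to allow randomization and repeated outputs. Here a query reads one entry of $f$.

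**Lemma 7.** *Let $|Z|=n\ge4$, let $R\ge n$ be a power of two, and let $f\colon Z\to\{0,\dots,R-1\}$ be uniformly random. Suppose that an algorithm with $T$ steps and $S$ bits, with probability at least $1/2$, outputs all the pairs $(z,f(z))$ and no others, in non-decreasing order of $f(z)$ and possibly with repetitions. Then*
$$T\,(S+\lceil\log_2n\rceil)\ge n^2/2^{12}.$$

*Proof.* By averaging, fix a random string for which the success probability is at least $1/2$. Put $\sigma=S+\lceil\log_2n\rceil$. If $T<n$, some entry is never read, and the success probability is at most $1/R$. So $T\ge n$, which settles the case $\sigma\ge n/2^{12}$.

Otherwise choose a power of two $K$ such that $\mu=n/K$ satisfies $32\sigma\le\mu<64\sigma$. Then $\mu<n/64$. Divide $\{0,\dots,R-1\}$ into $K$ intervals of equal length. By the Chernoff bound, every interval contains the keys of at least $\mu/2$ addresses, except with probability $K\mathrm e^{-\mu/8}\le2^{-3\sigma}$.

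Assume that $T\le Kn/32$. For a step number $t$, a state $s$ and an interval $J$, consider the following procedure.

1. Run the algorithm from state $s$ at step $t$ through $\lfloor n/32\rfloor$ queries and the outputs which follow them, or until it ends.
2. Read the entries of the first $\lceil\mu/2\rceil$ distinct addresses which were output with a key in $J$, or of all of them if there are fewer.

The procedure reads at most $n/16$ entries. Call $(t,s,J)$ *lucky* if at least $\mu/2$ distinct entries read have their keys in $J$.

Whatever was read before, a new entry lies in $J$ with probability $1/K$. The number of hits is thus dominated by a binomial variable of mean at most $\mu/16$. A fixed triple is therefore lucky with probability at most $(\mathrm e/8)^{\mu/2}\le2^{-16\sigma}$. There are at most $T2^SK\le n^32^S\le2^{3\sigma}$ triples, so a lucky one exists with probability at most $2^{-13\sigma}$.

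In a successful run the intervals are output one after another. Hence for some interval $J$, at most $T/K\le n/32$ queries separate its first output from its last. If every interval contains the keys of at least $\mu/2$ addresses, then $J$ and the step and state of its first output form a lucky triple. So the success probability is at most $2^{-3\sigma}+2^{-13\sigma}<1/2$, a contradiction. Therefore $T>Kn/32>n^2/(2^{11}\sigma)$. □

We can now prove the main theorem.

**Theorem 8.** *Let $0<\varepsilon<1$. For infinitely many $m$ there are a number $\bar N=2^{\Theta(m)}$, at most $m$ cost functions with $O(m)$-bit values, and a family of matroids on $m$ elements with the following properties. The implied constants depend on $\varepsilon$.*

1. *Every matroid in the family has at most $\bar N$ feasible bases.*
2. *Suppose that an algorithm with $T$ steps and $S$ bits, given the independence oracle of any matroid in the family, outputs with probability at least $1/2$ a sequence of bases which is sorted by $c_1$ and contains all exposed bases. Then $TS\ge\bar N^{2-\varepsilon}$.*

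*In particular, Sorted-MC-Base has no algorithm with polynomial-time delay and polynomial space.*

*Proof.* Fix $q$ so large that $Q/(40q)\ge(40q^2Q)^{1-\varepsilon/4}$, and let $j$ grow. Take all the matroids $M_f$, and put $\bar N=(40q^2Q)^j$. Lemma 6 gives the first property, and Lemma 3 gives $n\ge\bar N^{1-\varepsilon/4}/(j^2Q^3)$.

Given an algorithm as in the second property, answer each of its queries by reading one entry of $f$. Replace each output of the form $X(z)\cup Y(u)$ with $z\in Z$ by the pair $(z,u)$, and drop all other outputs. By Lemmas 4 and 5, the result satisfies the hypothesis of Lemma 7. Since $\lceil\log_2n\rceil\le w$,
$$TS\ \ge\ \frac{n^2}{2^{12}(w+1)}\ \ge\ \frac{\bar N^{2-\varepsilon/2}}{2^{12}(w+1)j^4Q^6}\ \ge\ \bar N^{2-\varepsilon}$$
for large $j$.

Polynomial-time delay implies $T\le\bar N m^{O(1)}$ on these instances. Then $S\ge\bar N^{1-\varepsilon}/m^{O(1)}$, which is exponential in $m$. □

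Thus the exponent in Proposition 2 is optimal along the whole tradeoff. Theorem 8 asks only for the exposed bases, so it also applies to algorithms which omit dominated or non-extreme solutions.

## 5 Generalization

### 5.1 Submodular Systems

The extreme bases of the submodular system defined by a matroid rank function are the incidence vectors of the matroid's bases. The greedy algorithm answers a rank query with $m$ independence queries and $O(m)$ bits. These factors are absorbed by decreasing $\varepsilon$.

**Corollary 9.** *Theorem 8 also holds for the extreme bases of submodular systems given by a value oracle.*

### 5.2 Spanning Trees

The problem MC-MCST of [15] asks for the feasible spanning trees of an explicitly given graph. Such an input cannot hold an exponentially large random table. It can, however, hold any table computed by a circuit. We allow parallel edges. They can be removed by subdivision if each new edge is made cheapest under every criterion.

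Consider a circuit of size $s\geq v$ with $v$ inputs and with AND and NOT gates. Let $p\in\mathbb R^d$ have one coordinate for each input and each gate, and let $p(x)$ be the vector of their values on input $x$. Impose the following conditions:

- $0\le p_l\le1$ for every coordinate $l$;
- $p_l=1-p_{l'}$ for every gate $l=\neg l'$;
- $p_{l'}+p_{l''}-1\le p_l\le\min(p_{l'},p_{l''})$ for every gate $l=l'\wedge l''$.

Write them as $\varphi(p)\le0$ for $\varphi\in\Phi$, where $\Phi$ is a set of $O(s)$ affine functions which includes the zero function. Put $\gamma(p)=\max_{\varphi\in\Phi}\varphi(p)\ge0$. If $\gamma(p)=0$ and the input coordinates of $p$ form a binary word $x$, then $p=p(x)$ by induction over the gates.

For a block $I$ of $b$ coordinates and a word $a\in\{0,1\}^I$, define the affine function
$$\delta_{I,a}(p)=\sum_{l:\,a_l=0}p_l+\sum_{l:\,a_l=1}(1-p_l).$$
Each summand is at least $-\gamma(p)$. This gives two facts.

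- **(A)** If $\delta_{I,a}(p)\le-(b+1)\gamma(p)$, then $\gamma(p)=0$ and $p$ agrees with $a$ on $I$.
- **(B)** For given $p$ and $I$, at most one word $a$ satisfies $\delta_{I,a}(p)\le\frac14-b\gamma(p)$. Indeed, $\delta_{I,a}(p)+\delta_{I,a'}(p)\ge1-2b\gamma(p)$ for $a\ne a'$.

We give each edge a cost which is affine in $p$, and obtain the criteria by evaluating these costs at finitely many points. Weights then correspond to points of their convex hull. We always include $0,d\mathbf e_1,\dots,d\mathbf e_d$, whose hull contains $[0,1]^d$. A common scaling, and a constant added to each criterion, make the criteria distinct, integral and non-negative.

**Theorem 10.** *Suppose that the feasible spanning trees of series-parallel graphs can be enumerated in non-decreasing order of $c_1$ in time $N^\alpha\cdot\mathrm{poly}$ and space $N^\beta\cdot\mathrm{poly}$. Then for every fixed $\varepsilon>0$, given a circuit $F\colon\{0,1\}^v\to\{0,\dots,2^v-1\}$ of size $s\geq v$, the pairs $(x,F(x))$ can be listed in non-decreasing order of $F(x)$ in time $2^{(\alpha+\varepsilon)v}s^{O(1)}$ and space $2^{(\beta+\varepsilon)v}s^{O(1)}$.*

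*Proof.* Let $j$ be a large constant. After padding, $v=jb$ and the output bits are distinct gates. Divide the inputs into blocks $I_1,\dots,I_j$ and the outputs into blocks $O_1,\dots,O_j$, all of size $b$.

The graph consists of $j$ gadgets in series. Gadget $t$ joins two terminals by the following parallel branches:

- an *output edge* of cost $\delta_{O_t,o}$ for every word $o$;
- a *guard edge* of cost $-(b+1)\varphi$ for every $\varphi\in\Phi$;
- for every $i\le j$, a path with one edge of cost $-\delta_{I_i,a}$ for every word $a$, and one edge of cost $-\frac14+b\varphi$ for every $\varphi\in\Phi$.

In each gadget a spanning tree contains one branch completely and omits one edge from every other branch. It has minimum cost if and only if each omitted edge is at least as expensive as all edges of its own branch and of the complete branch.

Let $T_x$ be the tree which contains the output edges spelling $F(x)$ and omits from each path the edge of the corresponding block of $x$. At $p(x)$, its output edges and its omitted path edges cost $0$. All other path edges cost less, and all other single edges cost at least $0$. So $T_x$ is feasible.

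Conversely, consider a tree which is optimal at some $p\in\mathbb R^d$. If it omits the edge of a word $a$ from a path for $I_i$, then $-\delta_{I_i,a}(p)\ge-\frac14+b\gamma(p)$. By (B), only one word $a_i$ can satisfy this, and it is the same in all gadgets. Let $x=(a_1,\dots,a_j)$, taking the zero word where no such word exists.

Suppose that the tree contains an output edge. Comparing it with the guard edges and using (A), we see that $\gamma(p)=0$, that the edge costs $0$, and that its word agrees with $p$. Each path of the gadget must then omit an edge of non-negative cost. This can only be the edge of a word which agrees with $p$ on its block. Hence $p=p(x)$, and the output edge is determined by $x$.

Two consequences follow. First, the feasible trees with an output edge in every gadget are exactly the trees $T_x$. Second, once $x$ is given, there are only $O(s)$ choices for each complete branch and for each omitted path edge. Therefore
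$$N\le2^v\cdot O(s)^{j(j+1)}.$$

For $c_1$, use the additional point whose input coordinates are $\frac12$, whose coordinate for the output bit of value $2^l$ is $(1-2^l)/2$, and whose other coordinates are $0$. There every $\delta_{I_i,a}$ equals $b/2$, and changing output bit $l$ from $0$ to $1$ adds $2^l$ to the cost. Thus $c_1(T_x)-F(x)$ is constant. Filtering the sorted list for the trees $T_x$ sorts the values of $F$.

The instance has size $2^{v/j}s^{O(1)}$. For large $j$, all polynomial factors are at most $2^{\varepsilon v}s^{O(1)}$. □

Polynomial-time delay and polynomial space would give $\alpha=1$ and $\beta=0$. By Lemma 7, a method which only evaluates $F$ needs $\alpha+\beta\ge2$. A sorted version of the spanning tree algorithm of [15] would therefore beat black-box sorting exponentially on all circuits of polynomial size.

The same functions also limit the delay when no order is required.

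**Proposition 11.** *Suppose that MC-MCST with $m$ edges and $L$-bit costs can be solved in total time $(m^C+Nm^{1-\varepsilon})(kL)^C$, for some integer $C\geq1$ and some $0<\varepsilon\le1$. Then satisfiability of arbitrary circuits with $v$ inputs and size $s\geq v$ can be decided in time $2^{(1-\varepsilon/(C+1))v}s^{O(1)}$.*

*Proof.* Put $j=C+1$ and pad so that $v=jb$. Add to $\Phi$ the condition that the output is at least $1$. Connect $j$ bundles of parallel edges in series. Bundle $i$ has an edge of cost $\delta_{I_i,a}$ for every word $a$, together with the guard edges above. Then $m\le2^bs^{O(1)}$ and $kL\le s^{O(1)}$.

By (A), a feasible tree without guard edges spells a satisfying input. Conversely, a satisfying input $x$ gives such a tree, which is optimal at $p(x)$. For an unsatisfiable circuit every feasible tree thus has a guard edge, so
$$N\le j|\Phi|(2^b+|\Phi|)^{j-1},$$
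and the algorithm stops within time $2^{(j-\varepsilon)b}s^{O(1)}$. Run it for this long. The circuit is satisfiable if and only if it has not stopped or has output a tree without guard edges. □

The trees in this proof have a constant number of edges, so the obstacle is not the time needed to write them.

## 6 Concluding Remark

For matroids and submodular systems given by oracles, any two of polynomial-time delay, polynomial space and sorted output can be achieved, but not all three.

For explicitly given graphs we have proved reductions only. It would be interesting to derive the space lower bound for them from a standard separation of complexity classes. Another question concerns the ranking of *all* bases of a matroid by a single cost function. Our matroids have far more bases than feasible bases, and the proof does not decide whether that problem also needs exponential space for polynomial-time delay.

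## References

1. D. Avis and K. Fukuda, Reverse search for enumeration. Discrete Applied Mathematics **65** (1996) 21–46.
2. P. Beame, A general sequential time-space tradeoff for finding unique elements. SIAM Journal on Computing **20** (1991) 270–277.
3. K. Bérczi, T. Király, T. Schwarcz, Y. Yamaguchi and Y. Yokoi, Hypergraph characterization of split matroids. Journal of Combinatorial Theory, Series A **194** (2023).
4. F. Bökler, M. Ehrgott, C. Morris and P. Mutzel, Output-sensitive complexity of multiobjective combinatorial optimization. arXiv:1610.07204.
5. A. Borodin and S. Cook, A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing **11** (1982) 287–297.
6. R.A. Brualdi, Comments on bases in dependence structures. Bulletin of the Australian Mathematical Society **1** (1969) 161–167. (The exchange bijection behind the criterion in Section 2.)
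7. F. Capelli and Y. Strozecki, Geometric amortization of enumeration algorithms. arXiv:2108.10208; later titled From amortized to worst case delay in enumeration algorithms.
8. J.A. De Loera, R. Hemmecke and M. Köppe, Pareto optima of multicriteria integer linear programs. arXiv:0707.1362.
9. I. Doron-Arad, A. Kulik and H. Shachnai, Lower bounds for matroid optimization problems with a linear constraint. arXiv:2307.07773.
10. P.M. Jensen and B. Korte, Complexity of matroid property algorithms. SIAM Journal on Computing **11** (1982) 184–190.
11. D.S. Johnson, M. Yannakakis and C.H. Papadimitriou, On generating all maximal independent sets. Information Processing Letters **27** (1988) 119–123.
12. M. Joswig and B. Schröter, Matroids from hypersimplex splits. Journal of Combinatorial Theory, Series A **151** (2017) 254–284.
13. E.L. Lawler, A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science **18** (1972) 401–405.
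14. J.I. Munro and M.S. Paterson, Selection and sorting with limited storage. Theoretical Computer Science **12** (1980) 315–323.
15. Y. Okamoto and T. Uno, A polynomial-time-delay and polynomial-space algorithm for enumeration problems in multi-criteria optimization. Proc. 18th ISAAC (2007); journal version in European Journal of Operational Research **210** (2011) 48–56.
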